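# Dynamic Traffic Allocation When Creators Compete for Followers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform divides its traffic among creators who grow by word of mouth. Wang, Feng and Wan (2026) solve this problem when creators grow independently, and leave competition open. We study a deterministic model with known parameters and permanent follows, in which any number of heterogeneous creators draw on arbitrarily overlapping audiences, and each follow makes its audience segment harder to convert. We first show that the structure of the independent solution fails: with sufficiently strong Bass word of mouth, launching creators one at a time can earn only an $O(N^{-1/2})$ fraction of the optimal revenue from $N$ creators. We then introduce the parcel policy, which gives each creator a claim on part of the audience and repays it in traffic when rivals consume that claim. For Bass growth, and for any increasing concave word of mouth, it yields a randomized polynomial-time policy with expected revenue at least $1/27$ of the optimum, whatever the overlap. Approximation within a factor $1.29$ is NP-hard. When word of mouth has elasticity at most $\gamma\ge1$, our factor is $O((1+\ln\gamma)3^{\gamma/3})$, and the base $3^{1/3}$ is optimal unless P = NP.

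## 1. Introduction

A creator platform earns advertising revenue from each view and subscription revenue from each follower. Traffic sent to an emerging creator is therefore an investment, and word of mouth makes that investment compound. Wang, Feng and Wan (2026), henceforth WFW, characterize the best way to make it. Their policy serves the most valuable creator first. Once it starts a creator whose growth is still accelerating, it stays with that creator until the acceleration is over.

Their analysis gives each creator a separate audience, and competitive dynamics head their list of open directions. The restriction matters because viewers have limited attention and money, and the keenest viewers are courted by many creators at once. A creator who loses these viewers also loses the word of mouth they would have supplied. The outcome then depends on the order in which traffic is delivered as well as on its amount.

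We study a deterministic model of this competition that contains the model of WFW. Audiences may overlap arbitrarily, and each creator may have a different nonincreasing, piecewise linear conversion curve in each audience segment. Parameters are known and follows are permanent. We ask three questions.

**Research Question 1:** Can the platform still launch creators one at a time? In general it cannot. We construct Bass markets with $N$ symmetric creators and very strong word of mouth in which any policy that launches at most $\sqrt N$ creators at once earns an $O(N^{-1/2})$ fraction of the optimum (Theorem 1). The first stars exhaust a shared audience that everyone else needed in order to get started.

**Research Question 2:** Which market structures, such as a broad creator middle class, can the platform build, and how? For Bass growth, a static linear program answers this question up to constants. If any policy can reach a given profile of follower counts, an explicit feedback policy gives every creator 95% of its target in at most 3.2 times as long (Theorems 2 and 3).

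**Research Question 3:** How much of the optimal revenue can be secured efficiently? For Bass growth, a randomized polynomial-time policy earns at least $1/27$ of it in expectation. This bound does not depend on the number of creators, the overlap, the strength of word of mouth or the discount rate. For nondecreasing word of mouth with elasticity at most $\gamma\ge1$, the loss is a factor $O((1+\ln\gamma)3^{\gamma/3})$ (Theorem 4). Unless P = NP, some constant loss is unavoidable for Bass growth, and the exponential rate $3^{\gamma/3}$ cannot be improved (Theorem 5).

The main obstacle is that the platform chooses which creator is shown but not which viewers convert. It cannot reserve an audience for anyone. We show that it can imitate a reservation by compensation. Each creator holds a notional parcel of the audience, and gains at least one follower for each unit of that parcel that is consumed. Compensating one creator consumes the parcels of others, so the required growth rates solve a linear input-output system. Each creator then has a growth guarantee that depends only on its own parcel.

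Section 2 discusses earlier work and Section 3 gives the model. Sections 4 to 6 answer the three questions in turn, and Section 7 concludes. All proofs follow the references.

## 2. Literature Review

The closest work is WFW. In their model a creator's state is frozen while others are served, so the problem is a deterministic bandit of the kind solved by Gittins (1979). That property fails here, because serving one creator changes the growth rates of its rivals. Lin et al. (2024) optimize promotion for content with separate diffusion processes linked by platform constraints. Versions of the Bass (1969) model with a shared market are established in marketing and operations; see Savin and Terwiesch (2005) and Libai et al. (2009). Our dynamics extend these to many segments and a traffic control. We know of no earlier revenue guarantee for the resulting problem beyond the factor $N$ obtained by serving the best single creator.

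Influence maximization (Kempe et al. 2003) also has multi-product versions. Du et al. (2017) and Lakhotia and Kempe (2019) obtain guarantees for separate submodular diffusions coupled through seeding constraints. Lu et al. (2013) study the fair division of seeds among competing products. In our model products interfere with each other's diffusion, and revenue is neither monotone nor concave in the traffic a creator receives.

We borrow three ideas. Compensating an owner whose endowment is taken comes from top trading cycles (Shapley and Scarf 1974). Its formulation through linear balance equations appears in Leshno and Lo (2021) and Yu and Zhang (2021). Bounding the convex costs of independent rounding by Poisson moments follows Makarychev and Sviridenko (2018); see also Paccagnan and Gairing (2021). Encoding cliques as packing constraints follows Chekuri and Khanna (2004). Our contribution is to show that balanced compensation controls competitive word-of-mouth growth, and to derive the approximation and hardness results for this control problem.

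## 3. Model

**Creators and Audiences.** There are creators $i=1,\dots,N$ and finitely many audience segments $j$. Segment $j$ can support $w_j>0$ further follows, and $W=\sum_jw_j$. Let $S_{ij}(t)$ be the followers that creator $i$ has gained in segment $j$ since time 0. Write $S_i=\sum_jS_{ij}$ and $Q_j=\sum_iS_{ij}$.

**Control and Dynamics.** A policy is a measurable allocation $A_i(t)\ge0$ with $\sum_iA_i(t)=1$. Followers evolve according to

$$\dot S_{ij}=A_i\,h_i(S_i)\,\varphi_{ij}(Q_j),\qquad S_{ij}(0)=0. \tag{1}$$

The function $h_i$ describes word of mouth, and $\varphi_{ij}$ describes how conversion falls as segment $j$ fills up. The following holds throughout.

**Assumption 1.**

(a) Each $\varphi_{ij}$ is continuous, piecewise linear and nonincreasing on $[0,w_j]$, with $\varphi_{ij}(w_j)=0$. It is either identically zero or positive on $[0,w_j)$. Every creator has at least one nonzero $\varphi_{ij}$.

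(b) Each $h_i$ is positive, nondecreasing and Lipschitz on $[0,W]$. It has *elasticity at most* $\gamma\ge1$, meaning that $h_i(s)/s^\gamma$ is nonincreasing for $s>0$.

Every positive, nondecreasing, concave $h_i$ has elasticity at most 1. Larger values of $\gamma$ allow critical-mass effects.

**Platform's Optimization Problem.** Creator $i$ earns $\rho_i\ge0$ per unit of traffic and $r_i>0$ per follower per unit of time. The platform maximizes

$$\Pi=\int_0^\infty e^{-t}\sum_i\big[\rho_iA_i(t)+r_iS_i(t)\big]\,dt,$$

whose supremum is $\Pi^*$. Total traffic and the discount rate equal 1 by a choice of units. Initial followers can be absorbed into $h_i$. Their revenue is a nonnegative constant, and including it only improves our guarantees.

We use three derived quantities:

$$x_i(t)=\int_0^tA_i,\qquad y_i(t)=\int_0^tA_ih_i(S_i),\qquad U_i=\sum_j\varphi_{ij}(Q_j).$$

We call $x_i$ the *traffic* and $y_i$ the *exposure* of creator $i$. Thus $\dot S_i=U_i\dot y_i$. The *momentum* $h_iU_i$ is follower growth per unit of traffic.

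For computational statements, the data are rational and each $\varphi_{ij}$ is listed by its breakpoints. Each $h_i$ comes with a Lipschitz constant and a polynomial-time evaluation routine. Polynomial time means polynomial in the input length and $\gamma$.

**The Shared-Audience Bass Model.** In this special case, creator $i$ appeals to a set of segments of total size $m_i$. On these segments $\varphi_{ij}(Q)=(w_j-Q)/m_i$, and elsewhere $\varphi_{ij}=0$. With $h_i(s)=p\rho_i+qs/m_i$ and $r_i=r\rho_i$,

$$\dot S_i=A_i\Big(p\rho_i+q\frac{S_i}{m_i}\Big)U_i, \tag{2}$$

where $U_i$ is the uncommitted fraction of the creator's audience. Here $\gamma=1$. With disjoint audiences, $U_i=1-S_i/m_i$ and we recover the model of WFW.

## 4. Launching Creators One at a Time

In model (2), serving creator $i$ alone raises its momentum when $qU_i>p\rho_i+qS_i/m_i$. Say that $i$ is *taking off* at time $t$ if this inequality holds and $x_i(t)>0$. With disjoint audiences, the inequality describes the accelerating stage of WFW. Their optimal policy has at most one creator taking off at any time.

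**Theorem 1.** *For every integer $n\ge3$ there is a shared-audience Bass market with $N=n^2$ symmetric creators in which every policy that has at most $n$ creators taking off at each time earns at most $150\,\Pi^*/n$.*

The market has one common segment and a small private niche for each creator. A modest share of the common segment gives a creator enough word of mouth to capture its niche quickly. A completed takeoff uses far more than that share, so only a few launches can finish before the common segment is nearly gone. Growing all creators together avoids this waste.

The bound holds however the platform selects the next creator, even with full foresight. The example uses a ratio $q/p$ of order $n^{2n}$. It establishes a worst case and does not estimate typical losses.

## 5. The Parcel Policy

### 5.1. Parcels

Cut each interval $[0,w_j)$ at the breakpoints of all the functions $\varphi_{ij}$. Call the resulting intervals $[a,a')$ *tiers*. In model (2), each segment is a single tier. For a tier $g=[a,a')$ of segment $j$, let $w_g=a'-a$ and $\bar\varphi_{ig}=\varphi_{ij}(a)$. Let $u_g(t)\in[0,1]$ be the fraction of $g$ lying above $Q_j(t)$.

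A *share vector* $f=(f_g)\ge0$ specifies a fraction of each tier. Define

$$|f|=\sum_gw_gf_g,\qquad \|f\|_i=\max_j\sum_{g\text{ in }j}\frac{w_gf_g}{\bar\varphi_{ig}},$$

with $0/0=0$ and $c/0=\infty$ for $c>0$. The first quantity counts followers. The second is an optimistic estimate of the exposure that creator $i$ needs to recruit them.

**Lemma 1.** *Under any policy:*

*(a) If creator $i$ recruits the share vector $f$ during $[t,t']$, then $\|f\|_i\le y_i(t')-y_i(t)$.*

*(b) If $\|f\|_i<\infty$, then $\sum_gw_gf_gu_g\le\|f\|_i\,U_i$ at all times.*

### 5.2. The Policy

Fix a cohort $I$ of creators and a number $b>0$, and put $\beta=1-e^{-b}$. Give each $i\in I$ a *parcel*, that is, a share vector $\theta_i\ne0$ with $\|\theta_i\|_i<\infty$. Require $\sum_{i\in I}\theta_{ig}<1$ for every tier $g$. The *ceiling* of creator $i$ is $\beta|\theta_i|$. The active set $M$ consists of the cohort members below their ceilings.

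Let $g(j)$ be the tier that currently contains $Q_j$. For $i,k\in M$, the fraction of $i$'s new followers that comes from $k$'s parcel is

$$P_{ik}=\sum_j\frac{\varphi_{ij}(Q_j)}{U_i}\,\theta_{k,g(j)}.$$

The *parcel policy* solves

$$\pi_k=1+\sum_{i\in M}\pi_iP_{ik}\qquad(k\in M) \tag{3}$$

and divides all traffic among the members of $M$ in proportion to $\pi_i/(h_i(S_i)U_i)$. Once $M$ is empty, it serves a creator with the largest $\rho_i$.

**Theorem 2.** *The parcel policy is well defined, and every cohort member reaches its ceiling in finite time. Up to and including the time when $i$ does so,*

$$S_i(t)\ge\Big(1-e^{-y_i(t)/\|f\|_i}\Big)|f|\qquad\text{for every nonzero share vector } f\le\theta_i. \tag{4}$$

*In particular, $i$ reaches its ceiling with exposure at most $b\|\theta_i\|_i$.*

No rival appears in (4). The bound also holds for all parts $f$ of the parcel simultaneously. A creator thus obtains the benefit of its most responsive viewers early, when word of mouth needs them, even if rivals are the ones who convert those viewers.

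**Example 1.** Suppose $P_{11}=0.1$, $P_{12}=0.8$, $P_{21}=0$ and $P_{22}=0.5$. Then $\pi=(10/9,\,34/9)$. Creator 1 is drawing mostly on creator 2's parcel, so creator 2 is made to grow 3.4 times as fast. If creator 2 has half the momentum of creator 1, it receives 6.8 times the traffic.

### 5.3. Attainable Follower Bases

Fix $\varepsilon\in(0,1)$. A *ladder* for creator $i$ is a sequence $0=s_0<s_1<\dots<s_K\le W$ with

$$h_i(s_1)\le(1+\varepsilon)h_i(0),\qquad s_k\le(1+\varepsilon)s_{k-1}\quad(k\ge2).$$

A *plan* on this ladder is a list of share vectors $f_1,\dots,f_K$ with $|f_k|=s_k-s_{k-1}$ and $\|f_k\|_i<\infty$. Its *load* $F=\sum_kf_k$ must be at most 1 in every tier. Its *cost* is

$$c=\sum_{k=1}^K\frac{\|f_k\|_i}{h_i(s_k)}.$$

The cost is convex and piecewise linear in the plan. By Lemma 1(a), it is a lower bound on the traffic needed to recruit $f_1,\dots,f_K$ in that order. Theorem 2 gives an approximate converse. Put

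$$\Lambda=b\left(\frac{(1+\varepsilon)^2}{\beta}\right)^{\gamma}.$$

**Theorem 3.** *Let $S_1^\circ,\dots,S_N^\circ\ge0$ be targets, and suppose some policy has $S_i(\tau)\ge S_i^\circ$ for all $i$. In time polynomial in the input, $\gamma$ and $1/\varepsilon$, one can compute parcels such that, for any $b>0$, the parcel policy has*

$$S_i(\Lambda\tau)\ge\frac{\beta}{1+\varepsilon}\,S_i^\circ\qquad\text{for every }i.$$

For $\gamma=1$ and $\varepsilon=10^{-4}$, the choice $b=1$ delivers 63% of every target by time $1.6\tau$. The choice $b=3$ delivers 95% by time $3.2\tau$. Because the guarantee holds creator by creator, it applies equally to targets chosen for revenue, diversity or fairness.

## 6. Revenue Maximization

### 6.1. The Guarantee

We now let the platform choose the cohort and the targets. Define

$$C(1)=27,\qquad C(\gamma)=60\,(1+\ln\gamma)\,3^{\gamma/3}\quad(\gamma>1).$$

**Theorem 4.** *Under Assumption 1, a randomized polynomial-time algorithm outputs a policy with expected revenue at least $\Pi^*/C(\gamma)$. The policy either serves one creator forever or is a parcel policy. The algorithm also computes, deterministically, a number between $\Pi^*/C(\gamma)$ and $\Pi^*$.*

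Let $V_i$ be the revenue from serving creator $i$ forever. Set $\varepsilon=1/(1000\gamma)$ and $b=1+\ln\gamma$. The algorithm has three further parameters. For $\gamma=1$ they are

$$\alpha=\tfrac13,\qquad \ell=0.15,\qquad \nu=\tfrac2{31}.$$

For $\gamma>1$, take $\alpha=\ell=\nu$ to be a rational number between $3^{-\gamma/3}/(11b)$ and $3^{-\gamma/3}/(10b)$.

1. **(Best single creator.)** Find a creator $\hat\imath$ and a number $\bar V$ with $\max_iV_i\le\bar V\le(1+\varepsilon)V_{\hat\imath}$.

2. **(Options.)** Give each creator the ladder $s_{ik}=(1+\varepsilon)^{k-1}s_{i1}$, continued while $s_{ik}\le W$. Choose $s_{i1}$ small enough for the ladder condition and for $r_is_{i1}\le\varepsilon\bar V/N$. An *option* is a pair $o=(i,K)$ whose value $v_o=r_is_{iK}$ is at most $1.2\bar V$.

3. **(Planning.)** Choose weights $z_o\ge0$. For each option $o=(i,K)$ of positive weight, choose a plan that ends at $s_{iK}$, with load $F_o$ and cost $c_o\le\ell$. Make these choices to attain
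$$L=\max\sum_oz_ov_o\quad\text{subject to}\quad\sum_Kz_{(i,K)}\le1\ \ \forall i,\qquad\sum_oz_oF_{og}\le1\ \ \forall g,\qquad\sum_oz_oc_o\le1. \tag{5}$$

4. **(Admission.)** If $L\le1.2\bar V/\nu$, serve $\hat\imath$ forever. Otherwise each creator independently draws at most one of its options, taking $o$ with probability $\alpha z_o$. The creators who draw an option form the cohort.

5. **(Growth.)** Let $F_i$ be the load drawn by creator $i$. Run the parcel policy with
$$d_g=\max\Big\{1,\sum_{i\in I}F_{ig}\Big\},\qquad\theta_{ig}=\frac{F_{ig}}{(1+\varepsilon)d_g}. \tag{6}$$

Problem (5) is a linear program of polynomial size. Its variables are the weights $z_o$, the vectors $z_of_{o,k}$, and an upper bound for each $\|z_of_{o,k}\|_i$.

### 6.2. Limits of Efficient Policies

To approximate $\Pi^*$ within a factor $C$ means to compute a number between $\Pi^*/C$ and $\Pi^*$.

**Theorem 5.**

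*(a) In the shared-audience Bass model, it is NP-hard to approximate $\Pi^*$ within a factor $1.29$.*

*(b) For every $\eta>0$, it is NP-hard to approximate $\Pi^*$ within a factor $N^{1-\eta}$ on instances satisfying Assumption 1 with $\gamma\le(3+\eta)\log_3N$. Hence, unless P = NP, there is no $a<3^{1/3}$ for which a polynomial-time algorithm achieves a factor $O(a^\gamma)$ on all instances.*

The number $3^{1/3}$ has a simple source. If creators are admitted at rate $\alpha$, a collision of $k$ creators on one segment occurs at a rate of order $\alpha^k$. Such a collision can multiply their traffic needs by $k^\gamma$. Keeping $\alpha^kk^\gamma$ bounded for all $k$ requires $1/\alpha$ to be of order $\max_kk^{\gamma/k}$, and this maximum over integers is attained at $k=3$.

## 7. Conclusion

Competition changes how a platform should nurture creators. Selective admission and follower ceilings, two features identified by WFW, reappear in our policy. Finishing one launch before starting the next can, however, lose an unbounded factor. Growing a cohort together, with compensation for audience taken by rivals, limits the loss to a constant for Bass growth under arbitrary overlap. More generally, the efficiently attainable factor is governed by the elasticity of word of mouth, and we have determined its exponential rate.

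The best constant for Bass growth lies between 1.29 and 27 and remains open. Our results do not cover followers who leave or switch, positive spillovers between creators, or unknown parameters.

# Proofs of Statements

Throughout, $T$ is an exponential random variable with mean 1, so that

$$\Pi=\mathbb E\sum_i\big[\rho_iA_i(T)+r_iS_i(T)\big].$$

## EC.1. Proof of Theorem 1

There is a common segment of size 1, and each creator has a private segment of size $1/n$. Thus $m_i=m=1+1/n$. Let $\rho_i=r=1$, and set

$$H=2n\ln n,\qquad\sigma=e^{-H},\qquad\kappa=4HN,\qquad q=\kappa m^2,\qquad p=\kappa m\sigma.$$

Let $Z_i=mU_i$ be the uncommitted mass in the audience of creator $i$. Then $\dot S_i=A_i\kappa(\sigma+S_i)Z_i$. A creator that has received traffic is taking off exactly when $\sigma+S_i<Z_i$.

*Equal sharing.* Let $A_i=1/N$, and parametrize the symmetric trajectory by $y$, where $dy=\kappa(\sigma+S_i)\,dx_i$. Then

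$$S_i=\frac{1-e^{-Ny}}N+\frac{1-e^{-y}}n.$$

This is at least $y/2$ for $y\le1/N$, and at least $y/(2n)$ for $y\le1$. The trajectory therefore reaches $y=1$ at time

$$\frac N\kappa\int_0^1\frac{dy}{\sigma+S_i}\le\frac N\kappa\Big[2\ln\Big(1+\frac1{2N\sigma}\Big)+2n\ln N\Big]\le\frac N\kappa\cdot4H=1.$$

There are then at least $n(1-1/e)$ followers. Hence $\Pi^*\ge n(1-1/e)/e\ge n/5$.

*Restricted policies.* Consider a policy as in the theorem. Let $t_0\le\infty$ be the first time at which the uncommitted mass of the common segment equals $2/n$. Call a creator *early* if $x_i(t)>0$ for some finite $t\le t_0$.

Fix a finite $t\le t_0$. A creator with $x_i(t)>0$ that is not taking off has $\sigma+S_i\ge2/n$. At least $2/n-\sigma-1/n\ge1/(2n)$ of its followers come from the common segment, so there are at most $2n$ such creators. At most $n$ others are taking off. There are therefore at most $3n$ early creators, and their private segments have total size at most 3.

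Every other creator has $Z_i\le3/n$ whenever it is served, so $\sigma+S_i\le\sigma e^{3\kappa x_i/n}$. To exceed $\sqrt\sigma$ followers it needs traffic at least $Hn/(6\kappa)=1/(24n)$. By time $t$ at most $24nt$ creators have done so, and their private segments have total size at most $24t$. The remaining creators together hold at most $N\sqrt\sigma=n^{2-n}\le1$ followers.

Including the common segment, $\sum_iS_i(t)\le5+24t$. Advertising contributes 1, so $\Pi\le30\le150\,\Pi^*/n$. ∎

## EC.2. Proof of Lemma 1

(a) While $Q_j$ lies in tier $g$, we have $\dot S_{ij}\le\bar\varphi_{ig}\dot y_i$. Thus $w_gf_g/\bar\varphi_{ig}$ is at most the exposure that $i$ accumulates during the part of $[t,t']$ when $Q_j\in g$. For different tiers of one segment these time sets are disjoint. Sum over those tiers.

(b) For each tier $g=[a,a')$ of segment $j$, we claim that $\bar\varphi_{ig}u_g\le\varphi_{ij}(Q_j)$. If $Q_j<a$, this follows from monotonicity. If $Q_j\ge a'$, then $u_g=0$. If $Q_j\in g$, linearity gives $\varphi_{ij}(Q_j)=u_g\varphi_{ij}(a)+(1-u_g)\varphi_{ij}(a')$. This proves the claim, and hence

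$$\sum_{g\text{ in }j}w_gf_gu_g\le\varphi_{ij}(Q_j)\sum_{g\text{ in }j}\frac{w_gf_g}{\bar\varphi_{ig}}\le\varphi_{ij}(Q_j)\|f\|_i.$$

Sum over $j$. ∎

## EC.3. Proof of Theorem 2

*The policy is well defined.* Each $h_i$ is bounded, and each $\varphi_{ij}(Q)$ is at most a constant times $w_j-Q$. Thus $w_j-Q_j$ decays at most exponentially, and each $U_i$ is bounded away from zero on bounded time intervals.

The matrix $P$ is nonnegative, with row sums at most $\max_g\sum_i\theta_{ig}<1$. So (3) has the unique solution $\pi=\mathbf 1\sum_{n\ge0}P^n\ge\mathbf 1$. While $M$ and the current tiers stay fixed, (1) is an ordinary differential equation with a locally Lipschitz right side. Each creator leaves $M$ at most once, and each tier boundary is crossed at most once. The trajectory is therefore a concatenation of finitely many solutions of such equations.

*Compensation.* Let $E_k=\sum_gw_g\theta_{kg}(1-u_g)$ be the consumed part of $k$'s parcel. The allocation gives $\dot S_i=\chi\pi_i$ for all $i\in M$, with a common factor $\chi(t)>0$. While $k\in M$, equation (3) yields

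$$\dot E_k=\sum_j\theta_{k,g(j)}\dot Q_j=\sum_{i\in M}\dot S_iP_{ik}=\chi(\pi_k-1)\le\dot S_k.$$

Both $E_k$ and $S_k$ start at zero, so $E_k\le S_k$ until $k$ reaches its ceiling.

*Growth.* Let $0\ne f\le\theta_k$. By Lemma 1(b),

$$\|f\|_kU_k\ge\sum_gw_gf_gu_g\ge|f|-E_k\ge|f|-S_k.$$

Since $\dot S_k=U_k\dot y_k$, the quantity $e^{y_k/\|f\|_k}(|f|-S_k)$ is nonincreasing. Its initial value is $|f|$, which proves (4).

Taking $f=\theta_k$ shows that $y_k\le b\|\theta_k\|_k$ while $k\in M$. So $k$ uses at most $b\|\theta_k\|_k/h_k(0)$ traffic while active. All traffic goes to $M$ until $M$ is empty, so $M$ becomes empty in finite time. ∎

## EC.4. Proof of Theorem 3

We first relate plans to trajectories in both directions. Both lemmas are used again in EC.5.

**Lemma EC.1.** *Fix a policy and a ladder for creator $i$, and suppose $S_i(t)\ge s_K$. Let $f_k$ be the share vector that $i$ recruits while $S_i$ rises from $s_{k-1}$ to $s_k$. Then $f_1,\dots,f_K$ is a plan of cost at most $x_i(t)$. The loads of such plans, one per creator, sum to at most 1 in every tier.*

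*Proof.* By Lemma 1(a), step $k$ uses exposure at least $\|f_k\|_i$. During this step $h_i(S_i)\le h_i(s_k)$, so it uses traffic at least $\|f_k\|_i/h_i(s_k)$. Each unit of a tier is recruited at most once, which gives the bound on loads. ∎

Now suppose each member of a cohort has a plan, and define $d_g$ and the parcels by (6). For creator $i$, write $F^k=f_1+\dots+f_k$ and

$$D_{i0}=1,\qquad D_{ik}=\sum_g\frac{w_gF^k_g}{s_k}\,d_g\quad(k\ge1).$$

Since $|F^k|=s_k$, the number $D_{ik}\ge1$ is a weighted average of the $d_g$. The weights depend only on the plan of creator $i$.

**Lemma EC.2.** *Under the resulting parcel policy, the ceiling of creator $i$ is at least $\beta s_K/((1+\varepsilon)D_{iK})$. The traffic it uses to reach that ceiling is at most*

$$\Lambda\sum_{k=1}^KD_{i,k-1}^{\gamma}\,\frac{\|f_k\|_i}{h_i(s_k)}.$$

*Proof.* Put $B_k=\sum_{l\le k}\|f_l\|_i$ and $\tilde F^k_g=F^k_g/((1+\varepsilon)d_g)$. Then $\tilde F^k\le\tilde F^K=\theta_i$ and $\|\tilde F^k\|_i\le B_k$. By convexity of $1/d$,

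$$|\tilde F^k|\ge\frac{s_k}{(1+\varepsilon)D_{ik}}.$$

The case $k=K$ bounds the ceiling. By Theorem 2, the creator reaches it with exposure at most $bB_K$.

Suppose $i$ is active and $y_i\in[bB_{k-1},bB_k]$. If $k\ge2$, apply (4) to $\tilde F^{k-1}$ to get

$$S_i\ge\frac{\beta s_{k-1}}{(1+\varepsilon)D_{i,k-1}}\ge\xi s_k,\qquad\text{where }\xi=\frac{\beta}{(1+\varepsilon)^2D_{i,k-1}}\le1.$$

Assumption 1(b) then gives $h_i(S_i)\ge\xi^\gamma h_i(s_k)$. This inequality also holds for $k=1$, because $h_i(0)\ge h_i(s_1)/(1+\varepsilon)$. Since $dx_i=dy_i/h_i(S_i)$, this range of exposure uses traffic at most $b\|f_k\|_i/(\xi^\gamma h_i(s_k))$. Sum over $k$. ∎

To prove the theorem, let the cohort consist of the creators with $S_i^\circ>0$. Use the ladders $s_k=S_i^\circ(1+\varepsilon)^{k-K_i}$ for $1\le k\le K_i$. The Lipschitz bound on $h_i$ gives the ladder condition with a polynomially large $K_i$.

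Minimize the total cost of one plan per creator, subject to total load at most 1 in every tier. This is a linear program, and by Lemma EC.1 it is feasible with value at most $\tau$. For its solution, all $d_g$ and all $D_{ik}$ equal 1. By Lemma EC.2, each ceiling is at least $\beta S_i^\circ/(1+\varepsilon)$, and all ceilings are reached by time $\Lambda\tau$. ∎

## EC.5. Proof of Theorem 4

### EC.5.1. Single Creators

Let $R_{ij}$ solve $R_{ij}'=\varphi_{ij}(R_{ij})$ with $R_{ij}(0)=0$. Put

$$R_i=\sum_jR_{ij},\qquad X_i(y)=\int_0^y\frac{dy'}{h_i(R_i(y'))}.$$

When served alone, creator $i$ has $\Xi_i(x)=R_i(X_i^{-1}(x))$ followers after traffic $x$.

Under any policy, $Q_j\ge S_{ij}$ gives $\dot S_{ij}\le\varphi_{ij}(S_{ij})\dot y_i$. Separating variables gives $S_{ij}\le R_{ij}(y_i)$. Since $h_i$ is nondecreasing, it follows that $x_i\ge X_i(y_i)$. Therefore

$$S_i(t)\le\Xi_i(x_i(t)). \tag{EC.1}$$

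Step 1 of the algorithm needs a relative approximation of

$$V_i=\rho_i+r_i\int_0^\infty e^{-x}\,\Xi_i(x)\,dx=\rho_i+r_i\int_0^\infty e^{-X_i(y)}\,dR_i(y).$$

This is a one-dimensional quadrature. Each $R_{ij}$ is an explicit function with linear or exponential pieces. The last integral is at least $R_i(h_i(0))/e\ge2^{-\mathrm{poly}}$. We may therefore discard all $y\le2^{-\mathrm{poly}}$ and all $y$ with $X_i(y)\ge\mathrm{poly}$, for suitable polynomials in the input length. The second range includes every $y\ge h_i(W)\,\mathrm{poly}$.

As $R_i$ is concave, multiplying $y$ by $1+\eta$ changes $h_i(R_i(y))$ by a factor of at most $(1+\eta)^\gamma$. A geometric grid with $\eta=1/\mathrm{poly}$ thus determines $X_i$ to small additive error on the remaining range, and $V_i$ to small relative error. So Step 1 takes polynomial time.

### EC.5.2. An Upper Bound on Revenue

**Lemma EC.3.**

$$\Pi^*\le(1+\varepsilon)L+\Big(1+\varepsilon+\frac1{1-e^{-\ell}}\Big)\bar V.$$

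*Proof.* Fix a policy. Its advertising revenue is at most $\max_i\rho_i\le\bar V$. Let $t_i\le\infty$ be the first time at which $x_i=\ell$. We split the follower revenue of creator $i$ at $t_i$.

*After $t_i$.* Here $x_i(t)\le\ell+t-t_i$. By (EC.1),

$$\mathbb E\big[r_iS_i(T);\,T>t_i\big]\le e^{\ell-t_i}\,r_i\int_\ell^\infty e^{-x}\,\Xi_i(x)\,dx\le e^{\ell-t_i}\,\bar V.$$

The $k$th smallest of the $t_i$ is at least $k\ell$. These terms therefore sum to at most $\bar V/(1-e^{-\ell})$.

*Up to $t_i$.* Say that creator $i$ *selects* $(i,K)$ if $T\le t_i$ and $K\ge1$ is the largest index with $s_{iK}\le S_i(T)$. In that event, since $\ell\le0.15$,

$$r_is_{iK}\le r_i\,\Xi_i(\ell)\le e^\ell V_i\le1.2\bar V,$$

so $(i,K)$ is an option. Let $z_o$ be the probability that $o$ is selected.

If $z_o>0$, give $o$ the plan of Lemma EC.1. This plan does not depend on $T$, and its cost is at most $x_i(T)\le\ell$ whenever $o$ is selected. For each value of $T$, every creator selects at most one option. The selected loads sum to at most 1 in each tier, and the selected costs sum to at most $T$. Taking expectations shows that these weights and plans are feasible in (5).

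A creator selecting $o$ has $r_iS_i(T)\le(1+\varepsilon)v_o$. A creator with $T\le t_i$ that selects nothing has $r_iS_i(T)\le\varepsilon\bar V/N$. Hence

$$\sum_i\mathbb E\big[r_iS_i(T);\,T\le t_i\big]\le(1+\varepsilon)L+\varepsilon\bar V.$$

Adding the three bounds proves the lemma. ∎

### EC.5.3. Revenue of the Cohort

**Lemma EC.4.** *Suppose $L>1.2\bar V/\nu$. Let $\mu=\mathbb E(1+Y)^\gamma$, where $Y$ is Poisson with mean $\alpha+\nu$. The expected revenue of the parcel policy is at least*

$$\frac{\alpha\beta L}{(1+\varepsilon)(1+\alpha)}\,\exp\big(-\Lambda\mu(\alpha+\ell)\big).$$

*Proof.* We first record the standard Poisson comparison. If $\xi\in[0,1]$ has mean $a$ and $\psi$ is convex, then

$$\mathbb E\psi(\xi)\le\psi(0)+a\big(\psi(1)-\psi(0)\big)\le\mathbb E\psi(\mathrm{Poisson}(a)).$$

The second inequality holds because $\psi(k)\ge\psi(0)+k(\psi(1)-\psi(0))$ for all integers $k\ge0$. Now let $Z$ be a sum of independent $[0,1]$-valued variables with $\mathbb EZ\le\alpha+\nu$. Replacing its summands one at a time gives

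$$\mathbb E(1+Z)^\gamma\le\mu. \tag{EC.2}$$

Let $\tau$ be the time at which the last cohort member reaches its ceiling. Follower counts never fall, so revenue is at least $e^{-\tau}\sum_ir_iS_i(\tau)$.

Define a *tagged* lottery as follows. Run the lottery of Step 4. Independently choose one option $o$ with probability $z_ov_o/L$, and overwrite its creator's draw with $o$. Write $\tilde{\mathbb E}$ for expectation under this lottery, and let $D=D_{iK}$ for the tag $o=(i,K)$. Given the tag, the outcome has the law of the ordinary lottery conditioned on $o$ being drawn. By Lemma EC.2, expected revenue is at least

$$\frac{\alpha\beta L}{1+\varepsilon}\,\tilde{\mathbb E}\Big[\frac{e^{-\tau}}D\Big]\ge\frac{\alpha\beta L}{1+\varepsilon}\cdot\frac{e^{-\tilde{\mathbb E}\tau}}{\tilde{\mathbb E}D}.$$

The last step is Jensen's inequality for the convex function $\exp(-\tau-\ln D)$.

Let $Z_g$ be the total load on tier $g$ before the overwrite. It is independent of the tag, and $\mathbb EZ_g\le\alpha$ by (5). After the overwrite, $d_g\le1+Z_g$. Hence $\tilde{\mathbb E}D\le1+\alpha$.

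It remains to bound $\tilde{\mathbb E}\tau$, the expected total traffic that the cohort uses to reach its ceilings. By convexity, $D_{ik}^\gamma$ is at most the corresponding weighted average of the $d_g^\gamma$. Lemma EC.2 and (EC.2) therefore show that the tagged creator uses expected traffic at most $\Lambda\mu\ell$.

Next condition on creator $i'$ drawing option $o'$ before the overwrite. If $i'$ is not the tagged creator, then

$$d_g\le1+F_{og}+Z_g^{-i'},$$

where $Z_g^{-i'}$ omits the draw of $i'$ from $Z_g$. The variable $F_{og}$ lies in $[0,1]$, depends only on the tag, and has mean

$$\sum_o\frac{z_ov_o}LF_{og}\le\frac{1.2\bar V}L\le\nu.$$

So (EC.2) applies to $F_{og}+Z_g^{-i'}$, which is independent of the draw of $i'$. The conditional expectation of the traffic that $i'$ uses as an untagged creator is thus at most $\Lambda\mu c_{o'}$. Summing with the probabilities $\alpha z_{o'}$ and using (5), all untagged creators together use expected traffic at most $\Lambda\mu\alpha$. Hence $\tilde{\mathbb E}\tau\le\Lambda\mu(\alpha+\ell)$. ∎

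### EC.5.4. The Constants

We have $\beta=1-1/(e\gamma)$, so $\beta^\gamma\ge1-1/e$ by Bernoulli's inequality. Also $(1+\varepsilon)^{2\gamma}\le e^{0.002}$. Hence

$$\Lambda\le1.586\,b,\qquad\frac\beta{1+\varepsilon}\ge0.631.$$

*The case $\gamma=1$.* Lemma EC.3 gives $\Pi^*\le1.001L+8.19\bar V$, and $1.2/\nu=18.6$.

If $L\le18.6\bar V$, then $\Pi^*\le26.81\bar V$, while $V_{\hat\imath}\ge\bar V/1.001$. The ratio is below 27.

Otherwise $\Pi^*\le1.442L$. Here $\mu=1+\alpha+\nu\le1.398$, so $\Lambda\mu(\alpha+\ell)\le1.072$. Lemma EC.4 gives expected revenue at least $0.631\,e^{-1.072}L/4\ge0.0539L$. The ratio is again below 27.

*The case $\gamma>1$.* We have $\alpha\le0.1$ and $1/(1-e^{-\alpha})\le1+1/\alpha$. Lemma EC.3 gives $\Pi^*\le1.001L+1.201\bar V/\alpha$.

If $L\le1.2\bar V/\alpha$, then $\Pi^*\le2.41\bar V/\alpha$, while $V_{\hat\imath}\ge\bar V/1.001$.

Otherwise $\Pi^*\le2.01L$. Put $\Gamma=3^{\gamma/3}$. Every positive integer $k$ satisfies $k\le3^{k/3}$, so $k^\gamma\le\Gamma^k$. Therefore

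$$\mu\le\sum_{k\ge1}\frac{(2\alpha)^{k-1}}{(k-1)!}\,k^\gamma\le\Gamma e^{2\alpha\Gamma}\le e^{0.2}\,\Gamma.$$

Since $\alpha\le1/(10b\Gamma)$, it follows that $\Lambda\mu(\alpha+\ell)\le0.39$. Lemma EC.4 gives expected revenue at least $0.38\alpha L$.

In both subcases the ratio is at most $5.3/\alpha\le60\,b\,\Gamma=C(\gamma)$.

In every case, the stated lower bound on revenue is a deterministic multiple of $\bar V$ or $L$. It lies between $\Pi^*/C(\gamma)$ and $\Pi^*$, which proves the last claim of the theorem. ∎

## EC.6. Proof of Theorem 5

### EC.6.1. Bass Growth

We use the theorem of Feige (1998) in the form recorded by Kapralov et al. (2013, Section 2). Fix $c_0,\eta>0$. Given $k$ and a family of equal-sized subsets of a finite universe, it is NP-hard to distinguish the following cases.

- **Yes:** some $k$ of the sets partition the universe.
- **No:** any $l\le c_0k$ sets cover at most a fraction $1-(1-1/k)^l+\eta$ of the universe.

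We may assume that each set contains a fraction $1/k$ of the universe. We may also assume that $k$ exceeds any given constant, since bounded $k$ can be handled by enumeration. Take $\eta\le1/2$.

Make each element a segment, with equal sizes summing to 1. Make each set the audience of a creator, so that $m_i=m=1/k$. Let $\rho_i=1$. Take the least integer $H$ with $4Ne^{-\eta H}\le\eta$, and a rational $\sigma$ within a factor 2 of $me^{-H}$. Set

$$\kappa=\frac{kH}{2(m+\sigma)},\qquad q=\kappa m^2,\qquad p=\kappa m\sigma.$$

Then $dS_i/dx_i\le\kappa(\sigma+S_i)(m-S_i)$, and integration gives

$$\frac{\sigma+S_i}{m-S_i}\le\frac\sigma m\,e^{kHx_i/2}.$$

Equality holds if no rival has touched the audience. So traffic at most $2(1-\eta)/k$ yields at most $\eta/N$ followers. Traffic $2(1+\eta)/k$ on an untouched audience yields at least $(1-\eta)m$ followers.

In the Yes case, serve the $k$ disjoint audiences in turn. This gives

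$$\frac{\Pi^*}r\ge\frac{1-\eta}k\sum_{l=1}^ke^{-2(1+\eta)l/k}.$$

In the No case, at most $kt/(2(1-\eta))$ creators have received more than $2(1-\eta)/k$ traffic by time $t$. For $t\le c_0$, the total follower count is therefore at most

$$1-(1-1/k)^{kt/(2(1-\eta))}+2\eta.$$

It is always at most 1, and advertising contributes $1/r$ to $\Pi/r$.

Let $\eta\to0$ and $k,c_0,r\to\infty$. The lower bound on $\Pi^*/r$ in the Yes case tends to $(1-e^{-2})/2$. The upper bound in the No case tends to $\mathbb E[1-e^{-T/2}]=1/3$. Their ratio exceeds $1.296$, so suitable fixed constants give a gap larger than $1.29$. ∎

### EC.6.2. General Elasticity

Let $a(G)$ be the independence number of a graph $G$ on $N$ vertices. For every fixed $\eta\in(0,1/2)$, it is NP-hard to distinguish $a(G)\ge N^{1-\eta}$ from $a(G)\le N^\eta$ (Zuckerman 2007).

*Construction.* Fix $\eta\le1/10$ with $1/\eta$ an integer. Put

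$$k=2N^2,\qquad K=3N^2,\qquad B=1+\frac1\eta,\qquad\kappa=\frac{3N^3}\eta,\qquad\omega=\frac{1-\eta}{1/3+2\eta}.$$

Let $\gamma$ be the least integer for which $\lambda=\omega^\gamma\ge6N^3B/\eta^2$.

Each triangle of $G$ meets fewer than $k$ others. Color the triangles greedily with colors $1,\dots,k$ so that triangles sharing a vertex have different colors.

The creators are the vertices, with $\rho_i=0$ and $r_i=1$. Each creator has one segment of size $B^l$ at each *level* $l=1,\dots,K$. The three vertices of a triangle of color $l$ share their level-$l$ segment, and all other segments are private. On its level-$l$ segment, a creator has

$$\varphi_{ij}(Q)=\kappa\lambda^{1-l}(B^l-Q).$$

Its conversion rate on all segments other than these $K$ is zero.

All creators have the same continuous function $h$, with $h(0)=1$. It is proportional to $s^\gamma$ on each of the disjoint intervals $[(1/3+2\eta)B^l,(1-\eta)B^l]$, $1\le l\le K$, and constant on each remaining interval. It thus rises from $\lambda^{l-1}$ to $\lambda^l$ across the $l$th of these intervals. Assumption 1 holds, and the instance has polynomial length.

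*Lower bound.* Serve the members of a maximum independent set in turn, each for $K$ periods of length $1/(\eta\kappa)$. Each takes time $1/N$, and no two share a segment.

We claim that after $l$ periods a creator has at least $(1-\eta)B^l$ followers. By induction, $h\ge\lambda^{l-1}$ during period $l$. The uncommitted part of its level-$l$ segment therefore decays at rate at least $\kappa$, and at the end of the period it is at most $e^{-1/\eta}B^l\le\eta B^l$. This proves the claim. All members finish by time 1, so

$$\Pi^*\ge e^{-1}(1-\eta)\,a(G)B^K\ge a(G)B^K/4.$$

*Upper bound.* Fix any policy and a time $t$. Call a creator *large* if $S_i(t)\ge B^k$. Call a large creator *starved* if, at time $t$, it holds at most one third of its segment at some level $l\le k$.

Consider the first time at which such a starved creator had $(1/3+2\eta)B^l$ followers. At most $B^l/3$ of them came from level $l$, and at most $B^l/(B-1)=\eta B^l$ came from lower levels. So at least $\eta B^l$ came from higher levels. Until that time $h\le\lambda^{l-1}$. The followers gained from higher levels per unit of traffic were therefore at most

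$$\kappa\sum_{l'>l}B^{l'}\lambda^{l-l'}\le\frac{2\kappa B^{l+1}}\lambda\le\eta B^l.$$

Each starved creator has thus used at least one unit of traffic, and there are at most $t$ of them.

The large creators that are not starved contain no triangle, since three creators cannot each hold more than a third of one segment. In the subgraph they induce, every neighborhood is independent, so every degree is at most $a(G)$. Greedy selection of an independent set shows that this subgraph has at most $a(G)(a(G)+1)$ vertices.

Every creator has at most $2B^K$ followers. The creators that are not large have at most $NB^k\le B^K$ in total. Taking $t=T$ and averaging,

$$\Pi^*\le B^K\Big[1+2\big(a(G)(a(G)+1)+1\big)\Big]\le7\,a(G)^2B^K.$$

*The gap.* The values of $\Pi^*$ in the two cases of Zuckerman's theorem differ by a factor of at least $N^{1-3\eta}/28$. Moreover,

$$\gamma=\frac{3\ln N}{\ln\omega}+O_\eta(1),$$

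and $\omega\to3$ as $\eta\to0$. Taking $\eta$ sufficiently small proves the first claim of (b).

Finally, let $1\le a<3^{1/3}$. Choose $\eta$ so small that $3\ln a/\ln\omega<1-3\eta$. On these instances $a^\gamma=o(N^{1-3\eta})$, so an approximation within a factor $O(a^\gamma)$ would distinguish the two cases for all large $N$. ∎
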